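# On the Stakes a Sincere Minority Can Protect When Traders Vote on the Outcome of a Prediction Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary prediction market is settled by a simultaneous vote of $n$ agents. Each agent independently stays out of the market with probability $\pi$, and then votes her noisy signal even if voting costs a small fee. Signals are i.i.d. given the truth, with a known law. The other agents are risk-neutral traders with hidden positions and arbitrary information, who may collude in blocs of size $o(n)$. Suppose positions can be $e^{Rn}$ times the largest fee, and let $C$ be the Chernoff information per agent of the sincere votes. For every $\pi>0$ and $0<R<C$, we give a settlement rule whose error is at most $e^{-(C-R)n+o(n)}$ in every equilibrium. When traders are numerous enough to outvote the sincere margin, this rate is optimal in the worst case over positions and information, and for $R>C$ no rule asymptotically beats a coin flip in that worst case.

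## 1. INTRODUCTION

A prediction market is only as reliable as the procedure that decides what its securities pay. That procedure is often a vote, and the voters may have traded. A committee may judge whether a project met a target on which its members have bet. Token holders resolve disputed contracts on decentralized platforms, where large markets have been settled wrongly [Liu et al. 2026]. When trading is anonymous, the operator cannot simply exclude the interested voters.

Chakraborty and Das [2014; 2016] modeled this situation as a two-player game of trading followed by voting. They found that a trader reveals her signal if the other outcome-decider is likely enough to stay out of the market and vote sincerely, and that the players collude otherwise. The probability needed can be high: it exceeds $0.95$ in their example with the quadratic scoring rule. This raises a design question. If sincere non-participants are what keeps a market honest, how many are needed, and how much money can they protect?

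Outcome manipulation has been studied by Ottaviani and Sørensen [2007] and Shi et al. [2009], among others. For settlement by vote, Freeman et al. [2017] use peer prediction to make truthful voting an equilibrium, with a ratio of positions to payments that is linear in the number of voters. They need no sincere voters, but note that uninformative equilibria remain. Such equilibria also exist in the self-resolving markets of Srinivasan et al. [2025]. Liu et al. [2026] deter arbitrary coalitions, using a trusted reviewer and deposits at least as large as the gain from manipulation.

We study the question for a binary event, conditionally i.i.d. signals, and non-participants who vote sincerely despite a small fee. Call the ratio of the largest position to the largest fee the *leverage*, $\Lambda$. We require correct settlement in **every** equilibrium, whatever the traders hold and whatever they have learned.

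If traders collude only in blocs of size $o(n)$, then any constant fraction of sincere voters can protect exponential leverage. If, in addition, traders are numerous enough to outvote the sincere margin and $\Lambda$ grows exponentially, then the best possible error is
$$\min\{1,\ \Lambda e^{-nC}\}$$
up to subexponential factors. Here $e^{-nC}$ is, to the same precision, the error of an operator who could identify the sincere votes. Thus manipulation multiplies the statistical error by the leverage. Table I also shows that small blocs and rich ballots are both necessary. Finally, we settle the $n$-agent sequential trading game by our rule, with a logarithmic or quadratic market maker on a fine price grid. The closing price then converges to the truth in every sequential equilibrium.

| Ballots | Largest bloc | Leverage compatible with vanishing error |
|---|---|---|
| Any finite set | $o(n)$ | Threshold at $e^{(C+o(1))n}$ |
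| Any finite set | $\beta n$, $\beta<\pi\Delta$ | Exponential in $n$ |
| Any finite set | $\beta n$, $\beta>\pi\Delta$ | At most $O(n)$ |
| A set of fixed size | Any | At most $O(n)$ |

Table I. The sincere margin $\pi\Delta$ is defined in Section 2. The impossibility results assume $\pi\Delta\le 1-\pi$.

Several ideas come from implementation theory. Small fines can unravel coordinated lies [Abreu and Matsushima 1992], much as in the traveler's dilemma [Basu 1994]. A little honesty can remove unwanted equilibria [Matsushima 2008; Dutta and Sen 2012; Matsushima and Noda 2020]. Agents who are rarely pivotal need only small payments [McLean and Postlewaite 2002].

The obstacle here is that a rare event, such as a close vote, can spread through traders' beliefs about one another and change behavior elsewhere [Kajii and Morris 1997]. Pei and Strulovici [2021] design mechanisms in which some equilibrium survives such contagion. Our rule bounds it in all equilibria, linearly in $\Lambda$, and our converse applies to every finite rule. The proofs borrow two techniques: summing local incentive constraints, as in informationally robust design [Brooks and Du 2024], and reading dual multipliers as Markov chains [Hart and Schmeidler 1989; Myerson 1997].

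## 2. MODEL

The truth $\tau\in\{0,1\}$ is uniformly distributed. Given $\tau$, the signals $s_1,\dots,s_n\in\{0,1\}$ are i.i.d. with $\Pr(s_i=1\mid\tau)=q_\tau$, where $0<q_0<q_1<1$. Each agent is independently a *non-participant* with probability $\pi\in(0,1)$. Put $y_i=s_i$ for a non-participant and $y_i=*$ for a participant, and let $Q_\tau$ be the law of $y_i$ given $\tau$. Define $\Delta=q_1-q_0$ and the Chernoff [1952] information
$$C=-\ln\min_{0\le\lambda\le1}\ \sum_{y\in\{0,1,*\}}Q_1(y)^\lambda Q_0(y)^{1-\lambda}>0 .$$
If $q_1=1-q_0=q$, then $C=-\ln\big(1-\pi+2\pi\sqrt{q(1-q)}\big)$.

A *settlement rule* consists of a finite ballot set $B\supseteq\{0,1\}$, a liquidation value $v:B^n\to[0,1]$, and fees $c_i:B^n\to[0,d]$. Rewards are covered by adding a constant, and randomized rules by taking expectations. Ballots $m_1,\dots,m_n$ are cast simultaneously. As in Chakraborty and Das [2014], a non-participant casts $m_i=s_i$.

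The participants are partitioned into *blocs* of size at most $k\ge1$. Bloc $G$ holds a net position $x_G\in[-X,X]$ and chooses its ballots to maximize the expectation of
$$u_G(m)=x_G\,v(m)-\sum_{i\in G}c_i(m).$$
The leverage is $\Lambda=X/d\ge1$. The operator knows $X$, $k$ and the laws $Q_\tau$, and observes only the ballots.

An *equilibrium outcome* is a joint law of $(\tau,y)$, the blocs, their positions and the ballots, such that no bloc gains in expectation by replacing $m_G$ with a function of $(G,x_G,m_G)$. This is Bayes correlated equilibrium [Bergemann and Morris 2016]. Every Nash equilibrium of a game with an arbitrary trading stage followed by this vote induces such a law, since a bloc can keep its trades and change only its ballots. Participants may know anything or nothing about $\tau$, the signals and one another.

The *error* of a rule is the supremum of $\mathbb E|v-\tau|$ over its equilibrium outcomes. Let $\mathcal E_n(\Lambda,k)$ be the infimum of the error over all rules.

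### 2.1 The appeal rule

A *tally* is a function $g:[0,\infty)^2\to[0,1]$ of the numbers of votes for 1 and for 0. It is nondecreasing in the first argument, nonincreasing in the second, and 1-Lipschitz in each. Fix a tally and put $w=1/\lceil312\,n\Lambda\rceil$.

A voter may cast a *plain* ballot 0 or 1, abstain, or file an *appeal*. An appeal names a side $j\in\{0,1\}$ and a *claim* $t\in\{0,w^2,2w^2,\dots,3\}$.

**Settlement.** For a set $J$ of $k+1$ appeals on the same side, let $\bar t_J$ be their mean claim and $\operatorname{var}_J=\frac1{k+1}\sum_{i\in J}(t_i-\bar t_J)^2$. Define
$$z_J=\bar t_J-1-\frac{\operatorname{var}_J}{w^2},\qquad h(z)=1-\big((1-z)^+\big)^2 .$$
Let $\alpha_j$ be the maximum of $0$ and all the values $h(z_J)$ on side $j$.

Let $A_j$ be the number of plain ballots for $j$. Let $U_j$ be the sum of $(1-(3-t_i)/w)^+$ over the appeals on side $j$. Set
$$\gamma=g\big(A_1+\min(U_1,k),\ A_0+\min(U_0,k)\big),$$
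$$v=\gamma(1-\alpha_1)(1-\alpha_0)+\alpha_1(1-\alpha_0/2).\tag{1}$$
In words, the appeal of side $j$ succeeds with probability $\alpha_j$, independently of the other side. If exactly one succeeds, that side wins. If both succeed, a coin is tossed. If neither does, the tally stands.

**Fees.** A plain ballot costs $d$, and abstention is free. An appeal with claim $t_i$ costs
$$\frac d2+\frac d{4n}\sum_{l}\operatorname{clip}_{[-1,1]}\left(\frac{t_i-t_l}{3(k+1)w}\right),\tag{2}$$
where $l$ ranges over the other appeals on the same side.

To see the idea, take $k=1$ and let Alice and Bob both be long. An appeal with claim 3 is cheaper than a plain vote and at least as effective, so neither poses as a sincere voter. To overturn a clear tally, they must make nearly equal claims. But then each saves fees by undercutting the other, while a small common reduction of their claims barely changes $\alpha_1$.

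## 3. EQUILIBRIUM ANALYSIS

We first analyze the appeal rule, then prove a bound for all rules, and then combine the two.

By (1), $v$ is multilinear in $(\gamma,\alpha_1,\alpha_0)$, and its partial derivatives in $\gamma$ and $\alpha_1$ lie in $[0,1]$. The two sides are symmetric, because
$$1-v=(1-\gamma)(1-\alpha_1)(1-\alpha_0)+\alpha_0(1-\alpha_1/2).$$

LEMMA 3.1. *In every equilibrium outcome of the appeal rule, almost surely no participant casts a plain ballot. Only blocs with $x_G>0$ appeal for 1, and only blocs with $x_G<0$ appeal for 0.*

PROOF. In a bloc's total fee, the terms of (2) that compare two of its own appeals cancel. With these terms dropped, each appeal costs between $d/4$ and $3d/4$, and its cost does not depend on the bloc's other ballots. So a bloc saves at least $d/4$ by turning a plain ballot into an appeal, or by turning either into an abstention.

If $x_G\le0$, replacing a plain 1 or an appeal for 1 by an abstention weakly lowers $v$. This is a strict improvement against all ballots of the others.

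Now let $x_G>0$. If $U_j>k$, then side $j$ has $k+1$ claims in $[3-w,3]$. These have $z_J\ge2-w-\frac14\ge1$, so $\alpha_j=1$ and $v$ does not depend on $\gamma$. Hence $v$ is unchanged if we replace each $\min(U_j,k)$ by $U_j$. Turning a plain 1 into an appeal for 1 with claim 3 preserves $A_1+U_1$ and weakly raises $\alpha_1$. It therefore weakly raises $v$, and is again a strict improvement. Side 0 is symmetric. ∎

Say that a bloc *undercuts* if it lowers each of its positive claims by $w^2$. Write $\partial_G$ for the change in a quantity when $G$ alone undercuts. Let $S_G$ be the resulting reduction in $G$'s total fee. The internal terms of (2) cancel and the others are monotone, so $S_G\ge0$.

LEMMA 3.2. *Fix ballots as in Lemma 3.1 and a side $j$. Summing over the blocs that appeal for $j$,*
$$\sum_G\partial_G\alpha_j\ge-13w^2\,\mathbf 1\{\alpha_j>0\},\qquad \sum_GS_G\ge\frac{dw}{12n}\,\mathbf 1\{\alpha_j>0\}.$$

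PROOF. If $\alpha_j=0$, all terms are nonnegative. Otherwise choose $J$ with $h(z_J)=\alpha_j$. Then $z_J>0$, so $\bar t_J>1$ and $\operatorname{var}_J<2w^2$. Each claim in $J$ is within $w\sqrt{2(k+1)}<1$ of $\bar t_J$, and so is positive.

Put
$$f_G=\frac{|G\cap J|}{k+1},\qquad e_G=\frac1{k+1}\sum_{i\in G\cap J}(t_i-\bar t_J).$$
When $G$ undercuts, the mean changes by $-w^2f_G$ and the variance by $-2w^2e_G+w^4f_G(1-f_G)$. Thus
$$\partial_Gz_J=2e_G-w^2f_G(2-f_G).$$
We have $\sum f_G=1$, $\sum e_G=0$, and $\sum|e_G|\le\sqrt{\operatorname{var}_J}<\sqrt2\,w$. It follows that
$$\sum_G\partial_Gz_J\ge-2w^2,\qquad \sum_G|\partial_Gz_J|\le2\sqrt2\,w+2w^2\le3w .$$
The derivative $h'$ is 2-Lipschitz, and $0\le h'(z_J)\le2$. The same set $J$ is available after each deviation, so
$$\sum_G\partial_G\alpha_j\ge h'(z_J)\sum_G\partial_Gz_J-\sum_G(\partial_Gz_J)^2\ge-4w^2-9w^2 .$$

For the fees, two claims in $J$ differ by less than $2w\sqrt{k+1}$. Their comparison in (2) is therefore unclipped both before and after an undercut. Each ordered pair in $J$ belonging to different blocs contributes $dw/(12n(k+1))$ to $\sum S_G$. Since $J$ meets at least two blocs, there are at least $2k\ge k+1$ such pairs. ∎

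Let $a_1,a_0$ be the numbers of sincere votes for 1 and 0. Call the vote *close* if $g(a_1+k,a_0)>g(a_1,a_0+k)$, that is, if one bloc could change the sincere tally. The next theorem uses none of our statistical assumptions.

THEOREM 3.3. *For every tally $g$ and every law of $(\tau,y)$, every equilibrium outcome of the appeal rule satisfies*
$$\Pr\big(v\ne g(a_1,a_0)\big)\le25\,n^2\Lambda\,\Pr(\text{close}).$$

PROOF. Conditional on $G$ being a bloc with position $x_G\ne0$, undercutting is unprofitable, so $x_G\,\partial_Gv+S_G$ has nonpositive mean. Divide by $|x_G|\le X$, use $S_G\ge0$, and sum over blocs:
$$\mathbb E\sum_{G:\,x_G\ne0}\Big(\operatorname{sgn}(x_G)\,\partial_Gv+\frac{S_G}X\Big)\le0.\tag{3}$$

We bound the sum pointwise. A bloc with $x_G>0$ appeals only for 1, so
$$\partial_Gv\ge\kappa\,\partial_G\alpha_1-|\partial_G\gamma|.$$
Here $\kappa=1-\alpha_0/2-\gamma(1-\alpha_0)\in[0,1]$ is the same for all such blocs. The symmetric bound holds for $-\partial_Gv$ when $x_G<0$.

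The Lipschitz condition gives $|\partial_G\gamma|\le|G|w$. By Lemma 3.1, $A_j=a_j$. So if the vote is not close, then $\gamma=g(a_1,a_0)$ whatever the appeals are, and $\partial_G\gamma=0$.

By Lemma 3.2 and the inequality $13w\le1/(24n\Lambda)$, the sum in (3) is at least
$$\frac w{24n\Lambda}\,\mathbf 1\{\alpha_0+\alpha_1>0\}-nw\,\mathbf 1\{\text{close}\}.$$
Hence $\Pr(\alpha_0+\alpha_1>0)\le24n^2\Lambda\Pr(\text{close})$. If $\alpha_0=\alpha_1=0$ and the vote is not close, then $v=g(a_1,a_0)$. ∎

Let $E$ be the event that the vote is close or $g(a_1,a_0)\ne\tau$. The theorem gives
$$\mathbb E|v-\tau|\le26\,n^2\Lambda\Pr(E).\tag{4}$$

We now turn to arbitrary rules. Our lower bounds assume
$$\pi\Delta\le1-\pi,\tag{5}$$
which holds whenever $\pi\le1/2$. If (5) fails, the participants are too few to overturn the sincere margin, and a threshold on ordinary votes has vanishing error at any leverage.

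For a generator $L_i$ of a continuous-time Markov chain on $B$, write
$$L_if(m)=\sum_{b\ne m_i}L_i(m_i,b)\,\big(f(b,m_{-i})-f(m)\big).$$

LEMMA 3.4. *For every settlement rule with error $V$, there are generators $L_i^+,L_i^-$ and functions $\delta_0,\delta_1\ge0$ with the following properties. The numbers $V_\tau=\sum_yQ_\tau^n(y)\delta_\tau(y)$ satisfy $V_0+V_1\le2V$. For all $\tau$ and $y$, all signs $\sigma_i$, and all ballots $m$ that agree with $y$ on the non-participants,*
$$\sum_{i:\,y_i=*}\sigma_iL_i^{\sigma_i}v(m)\ \ge\ |v(m)-\tau|-\delta_\tau(y)+\frac1X\sum_{i:\,y_i=*}L_i^{\sigma_i}c_i(m).\tag{6}$$

PROOF. Consider equilibrium outcomes with singleton blocs and positions $\sigma_iX$. Maximizing $\mathbb E|v-\tau|$ over them is a finite linear program. It is feasible by Nash's theorem, and its value is at most $V$.

There is one incentive constraint for each agent $i$, sign $\sigma$ and switch from ballot $b$ to $b'$. Scale utilities by $1/X$, and let $L_i^\sigma(b,b')\ge0$ be optimal dual multipliers. By strong duality the value is $(V_0+V_1)/2$, where
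$$\delta_\tau(y)=\max_{\sigma,m}\Big[|v(m)-\tau|-\sum_{i:\,y_i=*}L_i^{\sigma_i}(\sigma_iv-c_i/X)(m)\Big].$$
This gives (6). Finally, draw each participant's ballot independently from a stationary law of her generator. The sum inside the brackets then has mean zero, so $\delta_\tau\ge0$. ∎

We will average (6) along a path on which the electorate changes from $Q_1^n$ to $Q_0^n$. Sincere voters for 1 turn into long traders, and short traders turn into sincere voters for 0. The switching times are independent, which limits what fees can achieve.

Let $Q_\lambda\propto Q_1^\lambda Q_0^{1-\lambda}$. The likelihood ratio $Q_1/Q_0$ is largest at 1 and smallest at 0, so $Q_\lambda(1)$ increases in $\lambda$ and $Q_\lambda(0)$ decreases. Fix $\theta\in(0,1]$, and for $t\in\mathbb R$ put
$$\lambda(t)=\operatorname{clip}_{[0,1]}(1-t/\theta),\qquad \rho^+(t)=-\tfrac d{dt}Q_{\lambda(t)}(1),\qquad \rho^-(t)=\tfrac d{dt}Q_{\lambda(t)}(0).$$
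Each $\rho^\pm$ is nonnegative, is supported on $[0,\theta]$, and has integral $\pi\Delta$. Its total variation on $\mathbb R$ is at most $K_0/\theta$, where $K_0$ depends only on $\pi,q_0,q_1$.

Write $\chi_b$ for the point mass at ballot $b$, viewed as a row vector. Define
$$\nu_i^+(t)=\int_0^\infty\rho^+(t-s)\,\chi_1e^{sL_i^+}ds,\qquad \nu_i^-(t)=\int_0^\infty\rho^-(t+s)\,\chi_0e^{sL_i^-}ds,$$
$$\varepsilon(t)=\frac1\Lambda\sum_i\big(\|\nu_i^+(t)L_i^+\|_1+\|\nu_i^-(t)L_i^-\|_1\big).$$

LEMMA 3.5. *Under (5), every settlement rule with error $V$ satisfies*
$$1\le2V(1+\theta e^{nC})+\int_{\mathbb R}e^{-\operatorname{dist}(t,[0,\theta])}\,\varepsilon(t)\,dt.\tag{7}$$
*The integral is at most $Kn/(\theta\Lambda)$, where $K=12K_0$.*

PROOF. Give each agent an independent label from Table II. The probabilities are nonnegative by (5). An agent labeled $\pm$ also draws an independent time $T$ with density $\rho^\pm/(\pi\Delta)$.

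| Label | Probability | Status and ballot law at time $t$ |
|---|---|---|
| 1 | $\pi q_0$ | Sincere, votes 1 |
| 0 | $\pi(1-q_1)$ | Sincere, votes 0 |
| $+$ | $\pi\Delta$ | Sincere 1 if $t\le T$; long with law $\chi_1e^{(t-T)L_i^+}$ if $t>T$ |
| $-$ | $\pi\Delta$ | Short with law $\chi_0e^{(T-t)L_i^-}$ if $t<T$; sincere 0 if $t\ge T$ |
| $\circ$ | $1-\pi-\pi\Delta$ | Long, with a fixed stationary law of $L_i^+$ |

Table II.

At time $t$ the agents are independent, and $y$ has law $Q_{\lambda(t)}^n$. The law of $m_i$ has time derivative $\nu_i^+L_i^+-\nu_i^-L_i^-$.

Let $F(t)=\mathbb E\,v$. By independence, the mean of the left side of (6) is $F'(t)$; label $\circ$ contributes zero by stationarity. Likewise, the mean of the fee term in (6) is
$$\frac1X\sum_i(\nu_i^+L_i^++\nu_i^-L_i^-)\,\bar c_i\ \ge\ -\varepsilon(t),$$
where $\bar c_i(b)=\mathbb E\,c_i(b,m_{-i})\in[0,d]$. We use (6) in three ranges.

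For $t\ge\theta$, take $\tau=0$ to get $F'\ge F-V_0-\varepsilon$. Multiply by $e^{-t}$ and integrate. Since $F$ is bounded,
$$F(\theta)\le V_0+\int_\theta^\infty e^{\theta-t}\varepsilon(t)\,dt .$$

For $t\le0$, take $\tau=1$ to get $F'\ge1-F-V_1-\varepsilon$. Multiplying by $e^t$ and integrating gives
$$1-F(0)\le V_1+\int_{-\infty}^0e^t\varepsilon(t)\,dt .$$

For $0\le t\le\theta$, take for each $y$ the value of $\tau$ with larger $Q_\tau^n(y)$. The definition of $C$ gives $Q_\lambda^n(y)\le e^{nC}\max_\tau Q_\tau^n(y)$. Since $\delta_\tau\ge0$, we get $F'\ge-e^{nC}(V_0+V_1)-\varepsilon$, and so
$$F(0)-F(\theta)\le\theta e^{nC}(V_0+V_1)+\int_0^\theta\varepsilon(t)\,dt .$$

Adding the three bounds proves (7).

Finally, $\nu_i^+(t)L_i^+=\int_0^\infty\rho^+(t-s)\frac d{ds}(\chi_1e^{sL_i^+})\,ds$. The vector $\chi_1e^{sL_i^+}$ has $\ell_1$ norm one. Integration by parts therefore bounds the norm of the integral by $\sup\rho^+$ plus the total variation of $\rho^+$, which is at most $2K_0/\theta$. The same holds for $\nu_i^-$. Thus $\varepsilon(t)\le4K_0n/(\theta\Lambda)$, and the weight in (7) has integral $2+\theta\le3$. ∎

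Put $\ell_1=\ln\frac{q_1}{q_0}$, $\ell_0=\ln\frac{1-q_0}{1-q_1}$ and $\ell=\max(\ell_0,\ell_1)$.

**Main result:**

THEOREM 3.6. *Fix $\pi\in(0,1)$ and $0<q_0<q_1<1$.*

*(a) For all $n,k\ge1$ and $\Lambda\ge1$, an appeal rule achieves*
$$\mathcal E_n(\Lambda,k)\le26\,n^2e^{(k+1)\ell}\,\Lambda e^{-nC}.$$

*(b) Under (5), for all $n,k\ge1$ and $\Lambda\ge\max(1,2Kn)$,*
$$\mathcal E_n(\Lambda,k)\ge\frac18\min\Big\{1,\ \frac{\Lambda e^{-nC}}{2Kn}\Big\}.$$

*(c) Under (5), let $k=o(n)$ and $\Lambda=e^{Rn}$. If $0<R<C$, then $\mathcal E_n=e^{-(C-R)n+o(n)}$. If $R>C$, then $\mathcal E_n\to1/2$.*

PROOF. (a) Let $Z=a_1\ell_1-a_0\ell_0=\ln\big(Q_1^n(y)/Q_0^n(y)\big)$, and use the tally $g=\operatorname{clip}_{[0,1]}\big(\frac12+\frac Z{2\ell}\big)$. When $\tau=0$, the event $E$ requires $Z>-(k+1)\ell$. Apply Markov's inequality to $e^{\lambda Z}$, with $\lambda$ the minimizer in the definition of $C$. This bounds the conditional probability of $E$ by $e^{(k+1)\ell-nC}$. When $\tau=1$, use $e^{-(1-\lambda)Z}$ in the same way. Now apply (4).

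(b) Take $\theta=2Kn/\Lambda$ in Lemma 3.5. This gives $V\ge1/(4+4\theta e^{nC})$.

(c) The first statement follows from (a) and (b). For the second, take $\theta=e^{-n(R+C)/2}$. Both $\theta e^{nC}$ and $n/(\theta\Lambda)$ tend to zero, so $V\ge\frac12-o(1)$ uniformly over rules. A constant rule has error $1/2$. ∎

For example, take 2,000 voters, $\pi=0.1$, signals that are correct with probability $0.9$, and blocs of at most ten. Let fees be at most one cent and positions at most a billion dollars per bloc. Part (a) bounds the error in every equilibrium by $2\times10^{-6}$.

We next examine the roles of blocs and ballots, and then return to the trading stage.

### 3.1 Size of blocs

An ordinary vote can be overturned when the participants together outnumber the sincere margin $\pi\Delta n$. With appeals, the relevant quantity is the size of the largest bloc.

THEOREM 3.7. *(a) If $k\le\beta n$ with $\beta<\pi\Delta$, and $\Lambda\le e^{Rn}$ with $R<(\pi\Delta-\beta)^2/2$, then $\mathcal E_n(\Lambda,k)$ tends to zero exponentially.*

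*(b) Under (5), if $k\ge\beta n$ with $\beta>\pi\Delta$, then $\mathcal E_n(\Lambda,k)\ge\frac12-n/\Lambda-o(1)$.*

PROOF. (a) Let $W=a_1-a_0-\pi(q_0+q_1-1)n$, and use $g=\operatorname{clip}_{[0,1]}\big(\frac{1+W}2\big)$. The conditional mean of $W$ is $(2\tau-1)\pi\Delta n$. The event $E$ requires a deviation from this mean of at least $(\pi\Delta-\beta)n-1$. Hoeffding's inequality gives $\Pr(E)=O(e^{-n(\pi\Delta-\beta)^2/2})$. Apply (4).

(b) Draw the labels of Table II independently of $\tau$, and make them public. Agents labeled 0 or 1 are sincere. Agents labeled $\circ$ are singleton blocs with zero positions and no further information.

If $\tau=0$, the $-$ agents are sincere voters for 0, and the $+$ agents form one bloc with position $X$. If $\tau=1$, the $+$ agents are sincere voters for 1, and the $-$ agents form one bloc with position $-X$. If either group has more than $k$ members, use singleton blocs instead; this has probability $o(1)$.

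Take any Bayesian Nash equilibrium of this finite game, and fix labels for which both groups have size at most $k$. Let $v^*$ be the expected settlement when the $+$ agents cast 1, the $-$ agents cast 0, and the rest follow the equilibrium. It does not depend on $\tau$. In either state the bloc can obtain $v^*$ at an extra cost of at most $nd$. Conditional on the labels, therefore,
$$\mathbb E[v\mid\tau=0]\ge v^*-n/\Lambda,\qquad \mathbb E[1-v\mid\tau=1]\ge1-v^*-n/\Lambda .$$
Average these two inequalities. ∎

### 3.2 Length of ballots

The appeal rule has $O(n^2\Lambda^2)$ possible ballots, so a ballot takes $O(\log(n\Lambda))$ bits. The next theorem shows that this order is necessary for error at most $1/4$ when $\Lambda\ge n^2$. It also shows that no payment scheme takes ballots of the form yes, no or abstain beyond linear leverage.

LEMMA 3.8. *For every generator $L$ on $M$ states and every state $b$,*
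$$\int_0^\infty\|\chi_be^{sL}L\|_1\,ds=O(M^3),$$
*with an absolute constant.*

PROOF. Fix a state $b'$. The function $\varphi(s)=(e^{sL}L)_{bb'}$ decays exponentially. Let $\hat\varphi(\omega)=\int_0^\infty e^{-\mathrm i\omega s}\varphi(s)\,ds$.

The operator on $L^2(0,\infty)$ with kernel $\varphi(s+t)$ has rank at most $M$. By Plancherel's theorem its norm is at most $\sup|\hat\varphi|$. Its singular functions are continuous, so we may set $s=t$ in its singular value decomposition and apply Cauchy–Schwarz. This gives the standard bound [Glover et al. 1988]
$$\int_0^\infty|\varphi|\le2M\sup|\hat\varphi|.$$
There are $M$ choices of $b'$, so it suffices to show that $|\hat\varphi|=O(M)$. By conjugation and continuity, we may take $\omega>0$.

Let $r$ be the indicator vector of $b'$, and put $f=\mathrm i\omega(\mathrm i\omega I-L)^{-1}r$. Then $\hat\varphi(\omega)=f(b)-r(b)$ and $Lf=\mathrm i\omega(f-r)$. For an angle $u$, define
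$$\psi(u)=\max_a\operatorname{Re}\big(e^{-\mathrm iu}f(a)\big).$$
At a maximizing state $a$, we have $\operatorname{Re}(e^{-\mathrm iu}Lf(a))\le0$, because $L$ is a generator. Hence $\psi'(u)=\operatorname{Re}(-\mathrm ie^{-\mathrm iu}f(a))\ge-1$ almost everywhere. As $\psi$ is periodic, its total variation around the circle is less than 13. In particular, $\psi\ge\|f\|_\infty-13$ everywhere.

The vertices of the convex hull of the values of $f$ divide the circle of directions into at most $M$ arcs. On each arc, $\psi$ is a sinusoid of amplitude at least $\|f\|_\infty-13$. The variation of a unit sinusoid on an arc is at least an absolute constant times the squared length of the arc. The squared lengths sum to $\Omega(1/M)$. Therefore $\|f\|_\infty=O(M)$. ∎

THEOREM 3.9. *Under (5), every settlement rule with $M$ ballots has error at least $\frac12-O(nM^3/\Lambda)$, even when $k=1$.*

PROOF. By Fubini's theorem and Lemma 3.8, $\int_{\mathbb R}\varepsilon(t)\,dt=O(nM^3/\Lambda)$ uniformly in $\theta$. Let $\theta\to0$ in (7). ∎

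### 3.3 Informativeness of prices

Consider the following $n$-agent version of the trading stage of Chakraborty and Das [2014]. Each agent privately knows her signal and whether she participates. Starting from $p_0=1/2$, the agents move once each, in order. A participant may set the public price to any multiple of $2^{-n}$ in $(0,1)$. A non-participant leaves it unchanged.

The market scoring rule [Hanson 2007] pays agent $i$ the amount $s(p_i,v)-s(p_{i-1},v)$. Here $s(p,v)$ is either $v\ln p+(1-v)\ln(1-p)$ or $-v(1-p)^2-(1-v)p^2$. The payment is affine in $v$, with slope at most $X=2n$ in absolute value. Settle the market by the appeal rule of Theorem 3.6(a), with $k=1$ and $d=e^{-nC/2}$. The game is finite, so it has a sequential equilibrium.

THEOREM 3.10. *For every $\pi\in(0,1)$ and $0<q_0<q_1<1$, there are $K',c'>0$ such that every sequential equilibrium of this game satisfies*
$$\mathbb E|v-\tau|+\mathbb E(p_n-\tau)^2\le K'e^{-c'n}.$$

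PROOF. By the proof of Theorem 3.6(a),
$$\mathbb E|v-\tau|\le\epsilon:=26n^2\Lambda\Pr(E)=O(n^3e^{-nC/2}).$$
It remains to treat the price. Let $\omega_i$ be agent $i$'s type, consisting of her signal and her participation. Each type has probability at least some constant $\eta>0$ given either value of $\tau$.

*Settlement after a deviation.* Under completely mixed strategies, the law of $(\tau,\omega)$ given a price history $H=(p_1,\dots,p_i)$ is proportional to the prior times $\prod_{j\le i}\xi_j(\omega_j)$. Here $\xi_j$ lists the probabilities with which $j$'s types post $p_j$, normalized to sum to one. Pass to a subsequence of the trembles supporting the equilibrium along which all these vectors converge. This defines a law $\mu_H$ of the same form at every history.

These laws are updated by Bayes' rule along equilibrium continuations. Each type of positive $\mu_H$-probability holds the corresponding conditional belief. Thus drawing types from $\mu_H$ and continuing in equilibrium gives an equilibrium outcome, for some law of $(\tau,y)$. By (4), its expected settlement error is at most $\epsilon(H):=26n^2\Lambda\mu_H(E)$. Over equilibrium histories of any fixed length, $\mathbb E\,\epsilon(H)=\epsilon$.

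Fix an equilibrium history $H$ of length $i-1$, a participating type $\omega_i$, and any price $p$. Let $H'=(H,p)$. Then $\mu_{H'}=\mu_H\xi_i/N$ with normalizer $N\in[\eta,1]$, so $\epsilon(H')\le\epsilon(H)/\eta$.

Suppose agent $i$ posts $p$, draws a fictitious type $\omega'$ from $\xi_i$, and later votes as $\omega'$ would. The law of $(\tau,\omega',\omega_{-i})$ has density
$$\frac{\Pr(\omega_i\mid\tau)\,N}{\mu_H(\omega_i)\Pr(\omega'\mid\tau)}\le\eta^{-2}$$
with respect to $\mu_{H'}$. So the expected settlement error after this deviation is at most $\eta^{-3}\epsilon(H)$.

*Prices are close to posteriors.* Let $r_i=\mu_H(\tau=1\mid\omega_i)$. For both scoring rules, the loss $s(r_i,r_i)-s(p,r_i)$ is at least $(p-r_i)^2$. At the nearest grid price it is at most $2^{1-n}$. A participant's trading payoff differs from her payoff under settlement at $\tau$ by at most $X|v-\tau|$.

Let $I_i$ indicate that agent $i$ participates. Comparing equilibrium play with the deviation above, at the nearest grid price, gives
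$$\mathbb E\big[I_i(p_i-r_i)^2\big]\le\zeta:=2^{1-n}+d+X(1+\eta^{-3})\epsilon.\tag{8}$$
The quantity $\zeta$ is exponentially small.

*The public learns.* Put $\Phi(H)=\sqrt{\mu_H(\tau=1)\,\mu_H(\tau=0)}$. By Bayes' rule, the posteriors of agent $i$'s two participating types differ by at least $4\Delta\Phi(H)^2$. Let $D$ be the total variation distance between these two types' price distributions. If $D\le1/2$, the distributions share at least half their mass, and hence
$$\mathbb E\big[I_i(p_i-r_i)^2\mid H\big]\ge4\eta\Delta^2\Phi(H)^4 .$$

The laws of $p_i$ given $\tau=0$ and $\tau=1$ are at total variation distance $(1-\pi)\Delta D$. Therefore
$$\mathbb E[\Phi(H,p_i)\mid H]=\Phi(H)\sum_p\sqrt{\Pr(p\mid H,\tau=0)\Pr(p\mid H,\tau=1)}\le\Phi(H)\sqrt{1-(1-\pi)^2\Delta^2D^2}.$$

Write $\Phi_i$ for the value of $\Phi$ after $i$ moves, and let $\vartheta=\sqrt{1-(1-\pi)^2\Delta^2/4}<1$. Combining the cases $D\le1/2$ and $D>1/2$ with (8) and Jensen's inequality gives
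$$\mathbb E\Phi_i\le\vartheta\,\mathbb E\Phi_{i-1}+O(\zeta^{1/4}).$$
Hence $\mathbb E\Phi_i\le\vartheta^i+O(\zeta^{1/4})$. Also,
$$\mathbb E\big[I_i(p_i-\tau)^2\big]\le\zeta+\mathbb E[r_i(1-r_i)]\le\zeta+\mathbb E\Phi_{i-1}.$$
The closing price is the last participant's price. Her index exceeds $n/2$ except with probability at most $\pi^{n/2}$. Summing the last bound over $i>n/2$ completes the proof. ∎

## 4. DISCUSSION

The guarantees rest on three behavioral assumptions. Non-participants are willing to forgo $d$ in order to vote their signals. Participants care only about money. Side contracts on ballots are confined to blocs, and Theorem 3.7 shows that some such restriction is unavoidable at high leverage.

The lower bounds concern simultaneous rules that must work for all positions and all information. An operator who knows more about the traders, for instance that each has observed an independent signal, might do better. The exact exponent for blocs of size $\beta n$, with $0<\beta<\pi\Delta$, remains open.
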